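# The Price of Unknown Dependence in Two-Sample Testing of High Dimensional Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependence makes a sparse difference between two Gaussian mean vectors easier to detect when the precision matrix is known. This paper determines how much of that gain survives when the matrix must be learned from the same $N$ observations in dimension $p\gg N$. If the relevant rows of the common precision matrix have $s$ nonzero entries, the gain is divided, in the minimax sense, by exactly $(p/N)^{2s/N}$ until none is left. A single test attains the resulting detection boundary throughout the sparse regime without knowing $s$, and has level $\alpha$ in finite samples for every covariance matrix. The oracle can therefore be matched if and only if $s\log(p/N)=o(N)$. With unequal covariance matrices the answer changes. When $p$ is a large power of $N$, the critical sparsity drops from order $N/\log p$ to order $(N/\log p)^{1/2}$, even if one of the two matrices is known.

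**Keywords:** Behrens–Fisher problem, detection boundary, high dimensional test, minimax lower bound, precision matrix, sparse alternative.

## 1 Introduction

Consider independent samples $X_1,\dots,X_{n_1}$ from $N_p(\mu_1,\Sigma)$ and $Y_1,\dots,Y_{n_2}$ from $N_p(\mu_2,\Sigma)$, and the hypotheses
$$H_0:\mu_1=\mu_2\quad\text{versus}\quad H_1:\mu_1\ne\mu_2 .$$
Write $\Sigma=(\sigma_{ij})$, $\Omega=\Sigma^{-1}=(\omega_{ij})$, $N=n_1+n_2-2$ and $\theta=\{n_1n_2/(n_1+n_2)\}^{1/2}(\mu_1-\mu_2)$. Our interest is in the case where $p\gg N$ and $\theta$ is sparse.

Suppose that $p^{1-\beta}$ coordinates of $\theta$ have magnitude $(2r\sigma_{ii}\log p)^{1/2}$. For independent variables, Ingster (1997) and Donoho and Jin (2004) showed that detection is possible when $r>\rho(\beta)$ and impossible when $r<\rho(\beta)$, where
$$\rho(\beta)=\begin{cases}\beta-1/2,&1/2<\beta\le3/4,\\ (1-\sqrt{1-\beta})^2,&3/4<\beta\le1.\end{cases}$$
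Hall and Jin (2010) found that known dependence helps. Multiplying the data by $\Omega$ replaces the variance $\sigma_{ii}$ by $1/\omega_{ii}$. We call the ratio $\sigma_{ii}\omega_{ii}\ge1$ the *gain*. It is the factor by which dependence multiplies the effective sample size.

Cai, Liu and Xia (2014) showed that a maximum-type test keeps this gain when $\Omega$ is replaced by an accurate estimate. For the class of precision matrices with $s$ nonzero entries per row, their conditions require $s=o\{N^{1/2}/(\log p)^{3/2}\}$. Chen, Li and Zhong (2014) combined an estimated bandable precision matrix with a thresholding test. These results give sufficient conditions under which nothing is lost.

Less is known about what must be lost. The lower bounds of Hall and Jin (2010) and Kotekal and Gao (2021) treat $\Sigma$ as known. Those of Wang, Yang and Tsybakov (2024) allow a class of covariance matrices but concern rates, which do not register a constant gain. Wang (2026) identified a loss of power for tests based on one nonnegative quadratic form, under a spiked covariance and without sparsity of $\theta$.

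This paper determines the loss for sparse alternatives among all tests. Suppose that the affected coordinates have gain at least $g$, that their rows of $\Omega$ have at most $s$ off-diagonal nonzero entries, and that
$$2s\log(p/N)/N\to\kappa\in[0,\infty].\tag{1}$$
We prove that the minimax detection boundary is
$$r^*=\rho(\beta)\min\{1,\ e^{\kappa}/g\}.\tag{2}$$
The whole gain is available when $\kappa=0$. A part of it is available when $0<\kappa<\log g$, and none when $\kappa\ge\log g$. The test attaining (2) also has a power guarantee for every well-conditioned $\Sigma$, sparse or not.

We then take up a problem raised in Section 6 of Cai, Liu and Xia (2014), in which the two populations have different sparse precision matrices. Here the square-root restriction on $s$ turns out to be real. The oracle can be matched when $s^2\log p=o(N)$. For $p$ a large power of $N$, no test matches it once $s^2\log p$ is of order $N$.

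The proofs draw on several earlier ideas. Verzelen (2012) showed that the minimax risk of sparse prediction grows like $\exp\{Cs\log(p/s)/N\}$, with unspecified $C$. The point $\kappa=\log g$ corresponds to the all-or-nothing threshold established by Reeves, Xu and Zadik (2019) for regression at high signal-to-noise ratio. Our search step adapts exponential weighting over subsets (Rigollet and Tsybakov, 2011), and the final step follows the screening principle of Wasserman and Roeder (2009). The first lower bound uses the codebooks of Joseph and Barron (2012) and a fractional moment bound in the style of Hayashi (2006).

Section 2 constructs the test, and Section 3 gives its properties and the boundary (2). Section 4 treats unequal covariance matrices. Section 5 discusses what remains open, and Section 6 contains the proofs.

## 2 Methodology

We write $[p]=\{1,\dots,p\}$, $|a|$ for the Euclidean norm of a vector and $a(j)$ for its $j$th entry. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|_\infty$ are the spectral, Frobenius and entrywise maximum norms. A symmetric matrix is *$s$-sparse* if each row has at most $s$ nonzero off-diagonal entries. We always take $s\ge1$. The positive constants $c,C$ may change from line to line.

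An orthogonal transformation of the observations gives the grand mean and independent vectors
$$Z\sim N_p(\theta,\Sigma),\qquad W_1,\dots,W_N\sim N_p(0,\Sigma).$$
Here $Z$ is the normalized difference of the sample means and the $W_k$ are within-sample contrasts.

### 2.1 The Oracle Transformation and Its Learnable Part

For $S\subset[p]\setminus\{i\}$, let $V_i(S)$ be the conditional variance of variable $i$ given the variables in $S$. It is the minimum of $a'\Sigma a$ over vectors supported on $S\cup\{i\}$ with $a(i)=1$. We call the minimizer the *residual vector*. Transformation by $\Omega$ corresponds to $S=[p]\setminus\{i\}$, for which $V_i(S)=1/\omega_{ii}$.

When $\Sigma$ is unknown, each variable in $S$ has a cost. Define the *learnable variance*
$$v_i=\min_{S\subset[p]\setminus\{i\}}(p/N)^{2|S|/N}\,V_i(S).\tag{3}$$
For $p>N$ we have $1/\omega_{ii}\le v_i\le\sigma_{ii}$. If row $i$ of $\Omega$ has at most $s$ off-diagonal nonzero entries, then also $v_i\le(p/N)^{2s/N}/\omega_{ii}$.

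### 2.2 Data-Driven Procedure

Put $\Delta=(\log p)/N+1/\log(p/N)$ and
$$L=\lfloor\tfrac12\log(1/\Delta)\rfloor,\quad b=\lfloor N/L^2\rfloor,\quad T=L^2-L-3,\quad\bar s=\lceil L\Delta N\rceil,\quad B=\lceil3L/\alpha\rceil .$$
Form $L^2$ disjoint blocks of $b$ contrasts. On the block in use, $\mathrm{RSS}_i(S)$ denotes the residual sum of squares from regressing variable $i$ on the variables in $S$, without intercept. We require $p>N$, $L\ge3$ and $b>\max\{2^L(T\bar s+1),B\}$, and accept $H_0$ if these conditions fail.

**Step 1 (search).** For each $i$, start with $A_0=\emptyset$ and the weights $\pi_0(S)=\{(\bar s+1)\binom{p-1}{|S|}\}^{-1}$ on sets $S\subset[p]\setminus\{i\}$ with $|S|\le\bar s$. For $t=1,\dots,T$, use block $t$ to compute
$$\pi_t(S)=\pi_{t-1}(S)\left\{\frac{\mathrm{RSS}_i(A_{t-1})}{\mathrm{RSS}_i(A_{t-1}\cup S)}\right\}^{h},\qquad h=\frac{b-T\bar s-2}{2}.$$
Draw $S_t$ with probability proportional to $\pi_t$ and set $A_t=A_{t-1}\cup S_t$. Let $A_i^0=A_T$.

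**Step 2 (refinement).** For $l=1,\dots,L$, use a new block and let $A_i^l$ minimize $\mathrm{RSS}_i$ among the sets
$$(A_i^{l-1}\cup A_j^{l-1}\cup\{j\})\setminus\{i\},\qquad j\in[p].$$
Also set $A_i^{-1}=\emptyset$.

**Step 3 (coordinate tests).** On a new block, compute the least squares residual vector $\hat a_i^l$ for $A_i^l$, $-1\le l\le L$. Take $U_0,\dots,U_B$ from the last block and split $Z$ into the independent vectors
$$Z^{(1)}=\sqrt{1-1/L}\,Z+U_0/\sqrt L,\qquad Z^{(2)}=Z/\sqrt L-\sqrt{1-1/L}\,U_0 .$$
Let $t_i^l$ be $(\hat a_i^l)'Z^{(1)}$ divided by the root mean square of $(\hat a_i^l)'W_k$ over the one remaining block. Let $P_i$ be $L+2$ times the smallest two-sided p-value of $t_i^{-1},\dots,t_i^L$ under Student's distribution with $b$ degrees of freedom.

**Step 4 (decision).** Let $\hat S_j=\{i:P_i\le p^{-j/L}\}$ for $j\in[L]$. The test $\Psi_\alpha$ rejects $H_0$ if $\min_iP_i\le\alpha/(3p)$, or if for some $j$
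$$|\hat S_j|\ge Bp^{1-j/L}\qquad\text{or}\qquad\sum_{i\in\hat S_j}Z^{(2)}(i)^2>\max_{1\le k\le B}\sum_{i\in\hat S_j}U_k(i)^2 .\tag{4}$$

Step 1 keeps every set it draws and scores each candidate by what it adds to them. Step 2 controls the correlations among the coordinate tests. No estimate of $\Omega$ in a matrix norm is needed.

## 3 Theoretical Analysis

The asymptotic results use two conditions.

**(C1)** The eigenvalues of $\Sigma$ lie in $[C_0^{-1},C_0]$ for a constant $C_0$.

**(C2)** $\log p=o(N)$ and $N=o(p)$.

Under (C2) we have $\Delta\to0$, and consequently
$$L\to\infty,\quad L=p^{o(1)},\quad Tb/N\to1,\quad 2^L(T\bar s+1)+B+\log p=o(b).\tag{5}$$

### 3.1 Level and Power of $\Psi_\alpha$

**Theorem 1.** *For all $n_1,n_2,p$ and every positive definite $\Sigma$, $P_{H_0}(\Psi_\alpha=1)\le\alpha$.*

The power analysis begins with the fact that Step 1 reaches the learnable variance.

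**Proposition 1.** *Under (C1) and (C2), $\max_iV_i(A_i^0)/v_i\le1+o(1)$ with probability tending to one, uniformly in $\Sigma$.*

Signals can cancel under a linear transformation, so some randomness in the alternative is needed. We say that $\theta$ has *random signs* if the $|\theta_i|$ are fixed and the signs are independent and symmetric. We say that $\theta$ has *random support* of size $k$ if its support is uniform among the $k$-subsets of $[p]$, with arbitrary nonzero values. The second model is that of Cai, Liu and Xia (2014). In both, $\theta$ is independent of the noise.

**Theorem 2.** *Assume (C1) and (C2). In each of the following cases $P_{H_1}(\Psi_\alpha=1)\to1$, uniformly over $\Sigma$ and the alternatives described.*

*(i) For fixed $\beta\in(1/2,1)$ and $r>\rho(\beta)$, at least $p^{1-\beta}$ coordinates satisfy $\theta_i^2\ge2rv_i\log p$. The vector $\theta$ has random signs, or random support of size $\lceil p^{1-\beta}\rceil$.*

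*(ii) For fixed $r>1$, $\max_i\theta_i^2/v_i\ge2r\log p$. The vector $\theta$ has one nonzero coordinate, or random support of size $o(p^{1/4})$.*

The theorem places no sparsity condition on $\Sigma$ or $\Omega$. If $\Omega$ is $s$-sparse and $s\log(p/N)=o(N)$, part (ii) gives the oracle threshold in Theorem 2 of Cai, Liu and Xia (2014), and part (i) gives the boundary of Hall and Jin (2010).

### 3.2 The Exact Detection Boundary

Fix $g>1$. Call coordinate $i$ *$(s,g)$-dependent* if $\sigma_{ii}\omega_{ii}\ge g$ and row $i$ of $\Omega$ has at most $s$ off-diagonal nonzero entries. Consider the alternatives
$$\theta_i=\pm(2r\sigma_{ii}\log p)^{1/2}\ \text{ for } i\in K,\qquad\theta_i=0\ \text{ otherwise},$$
with random signs, where $K$ is an unknown set of $(s,g)$-dependent coordinates. Under both hypotheses $\Sigma$ is unknown and satisfies (C1). There are two cases.

- For $1/2<\beta<1$, $\Sigma$ has at least $p^{1-\beta}$ such coordinates, and $p^{1-\beta}\le|K|\le3p^{1-\beta}$.
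- For $\beta=1$, the whole matrix $\Omega$ is $s$-sparse and $|K|=1$. In this case we also assume $\log N=o(\log p)$.

**Theorem 3.** *Assume (C2) and (1), and let $r^*$ be given by (2).*

*(i) If $r>r^*$, then for every $C_0$ the minimum power of $\Psi_\alpha$ tends to one.*

*(ii) If $r<r^*$, then for all sufficiently large constants $C_0$, every test of level $\alpha$ has minimum power at most $\alpha+o(1)$.*

The same proof shows that the boundary for known $\Sigma$ is $\rho(\beta)/g$. The oracle boundary is therefore attainable exactly when $\kappa=0$. In particular, the exponent $2|S|/N$ in (3) cannot be replaced by any smaller multiple of $|S|/N$.

## 4 Extension to Unequal Covariance Matrices

Now let the populations have covariance matrices $\Sigma_1$ and $\Sigma_2$. Both satisfy (C1), and their inverses $\Omega_1,\Omega_2$ are $s$-sparse. We take $n_1=n_2$. Then $Z\sim N_p(\theta,\bar\Sigma)$ with $\bar\Sigma=(\Sigma_1+\Sigma_2)/2$, and the oracle uses $\bar\Omega=\bar\Sigma^{-1}=(\bar\omega_{ij})$.

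Although $\bar\Omega$ need not be sparse, the number of covariance parameters has only doubled. One might therefore expect $s\log p=o(N)$ to remain sufficient. It does not.

**Theorem 4.** *Assume (C2).*

*(i) If $s^2\log p=o(N)$, there is a test of level $\alpha$ for which Theorem 2 holds with $v_i=1/\bar\omega_{ii}$.*

*(ii) For every $c_*>0$ there are constants $C_0,C_1,c>0$ and $r>1$ with the following property. Suppose that*
$$s\ge c_*(N/\log N)^{1/2},\qquad N^{C_1}\le p\le\exp(N^{1/3}).$$
*Consider the alternatives with one nonzero coordinate, satisfying $\theta_i^2\bar\omega_{ii}\ge2r\log p$. Every test of level $\alpha$ has minimum power at most $1-c(1-\alpha)+o(1)$ over these alternatives. This remains true if $\Sigma_2$ is known.*

The oracle maximum test has power tending to one against the alternatives in (ii). When $p$ is a sufficiently large power of $N$, the two parts thus locate the critical sparsity at order $(N/\log p)^{1/2}$.

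The reason for the change is that a column of $\bar\Omega$ involves $\Omega_1$ applied to a widely spread vector. Entries of $\Omega_1$ of size $1/s$ have a negligible effect on any single regression. On such a vector their effects add up.

## 5 Discussions

The results are information-theoretic. Step 1 takes more than polynomial time, and the tuning constants are chosen for the proofs. The step enters the analysis only through Proposition 1 and the bound on $|A_i^0|$, so any faster method with the same guarantee can replace it. We do not know whether (2) is attainable in polynomial time when $0<\kappa<\log g$.

Theorem 3 is a minimax statement, and a particular $\Sigma$ may allow a smaller variance than (3). Its least favorable matrices have large gain on only a subset of the coordinates. For $\beta<1$, they may also have more than $s$ nonzero entries in rows that carry no signal. We have not determined the boundary for $\kappa>0$ when every coordinate is required to be $(s,g)$-dependent.

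For unequal covariance matrices, the exact loss above the critical sparsity is open. When $p$ grows faster than every power of $N$, there is also a gap between the factors $\log p$ and $\log N$ in Theorem 4. All of our proofs use normality.

## 6 Proof of Main Results

### 6.1 Technical Lemmas

The first lemma collects known inequalities.

**Lemma 1.**

*(a) (Davidson and Szarek, 2001.) For $k\le n$, the singular values of an $n\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$.*

*(b) (Boucheron, Lugosi and Massart, 2013, Theorem 5.5.) If $x$ is standard Gaussian and $|\nabla F|^2\le v$ everywhere, then $Ee^{\lambda\{F(x)-EF(x)\}}\le e^{\lambda^2v/2}$ for all real $\lambda$.*

*(c) (Tropp, 2012.) Let $w_i$ be independent vectors of dimension at most $p$, with $|w_i|\le1$ and $\|\sum_iEw_iw_i'\|\le\mu$. Then $P(\|\sum_iw_iw_i'\|\ge t)\le p(e\mu/t)^t$ for $t\ge\mu$.*

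*(d) (Carlen, Lieb and Loss, 2006.) For a uniform permutation $\pi$ of $[M]$ and nonnegative functions $f_j$,*
$$E\prod_jf_j(\pi(j))\le\prod_j\Big\{M^{-1}\sum_kf_j(k)^2\Big\}^{1/2}.$$

If $(c_{jk})$ is a nonnegative matrix with row sums at most one and $t\ge0$, then (d) and convexity give
$$E\exp\Big(t\sum_jc_{j,\pi(j)}\Big)\le\Big(1+\frac{e^{2t}-1}{M}\Big)^{M/2}\le\exp(e^{2t}/2).\tag{6}$$

**Lemma 2.** *Let $A,S$ be fixed sets with $|S|\le\bar s\le b/2$, and let $0\le h\le(b-|A\cup S|-2)/2$. Put $D=\log\{V_i(A)/V_i(A\cup S)\}$ and $\psi(D)=\sqrt D+D/2$. Then*
$$E\{\mathrm{RSS}_i(A)/\mathrm{RSS}_i(A\cup S)\}^h\le(eb/\bar s)^{\bar s}e^{b\psi(D)}.$$

*Proof.* We may assume $S\not\subset A$. Replace variable $i$ and the variables in $S\setminus A$ by their population residuals given $A$. Rescale the response and transform the added regressors linearly, so that all have unit variance, the added regressors are independent, and only the first is correlated with the response. These operations do not change the ratio. The correlation $\varrho\ge0$ satisfies $\varrho^2=1-e^{-D}\le D$.

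The density of the correlated pair is at most $(1+\varrho)(1-\varrho^2)^{-1/2}\le e^{\psi(D)}$ times the $N_2(0,(1+\varrho)I)$ density. At the cost of a factor $e^{b\psi(D)}$, we may therefore take the response to be independent of all regressors.

The reciprocal of the ratio is then $\mathrm{Beta}(x,y)$, with $x=(b-|A\cup S|)/2\ge h+1$ and $y=|S\setminus A|/2$. Its moment of order $-h$ is at most $1/\{y\mathrm B(x,y)\}$. Restricting the beta integral to $[1-u,1]$, where $u=\bar s/b$, gives
$$y\mathrm B(x,y)\ge(1-u)^{b/2}u^{\bar s/2}\ge(u/e)^{\bar s}.\qquad\square$$

The next two lemmas concern a *hidden regression*. Fix $\sigma\in(0,1)$. Let $x$ be standard Gaussian, with coordinates arranged in $d$ lists of length $M$. A vector $j\in[M]^d$ selects one coordinate from each list. Let $w_j$ equal $\{(1-\sigma^2)/d\}^{1/2}$ on the selected coordinates and zero elsewhere.

Draw $j$ uniformly and observe $n$ independent copies of $(x,y)$, where $y=w_j'x+\sigma\xi$ and $\xi\sim N(0,1)$ is independent of $x$. Let $\bar\Lambda$ be the likelihood ratio of this mixture relative to the law $P_0$ under which all variables are independent standard normal. We write $\phi_\sigma$ for the $N(0,\sigma^2)$ density and $\phi=\phi_1$.

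**Lemma 3.** *Suppose that $\sigma^{-n}\le M^{(1-\gamma)d}$ for some $\gamma\in(0,1)$. Then:*

*(a) $E_0\bar\Lambda^{1+\gamma}\le(1+M^{-\gamma^3})^d$.*

*(b) If $k$ is drawn from the posterior distribution of $j$, then $P(w_j'w_k>\eta)\le2^{d+1}M^{-\gamma^3\eta d/2}$ for $\eta>0$.*

*Proof.* Let $\Lambda_k$ be the likelihood ratio for the selection $k$. For $J\subset[d]$, let $\Lambda_{j,J}$ be $M^{-d}$ times the sum of $\Lambda_k$ over those $k$ that agree with $j$ exactly on $J$. Thus $\bar\Lambda=\sum_J\Lambda_{j,J}$.

Under selection $j$, condition on $y$ and the selected variables. The conditional mean of $\Lambda_{j,J}$ is at most $M^{-|J|}$ times the product over observations of
$$(1-u)^{-1/2}\exp\{(y^2-e^2)/2\},\qquad u=(1-\sigma^2)|J|/d .$$
Here $e$ is the standardized residual of $y$ given the selected variables in $J$. The standard normal variables $y$ and $e$ have correlation $\sqrt{1-u}$. Hence $(y-e)(y+e)/2$ is distributed as $\sqrt u$ times a product of two independent standard normals.

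Jensen's inequality, together with $1-tz\ge(1-z)^t$ for $t,z\in[0,1]$, now gives
$$E_j\Lambda_{j,J}^\gamma\le M^{-\gamma|J|}(1-u)^{-\gamma n/2}(1-\gamma^2u)^{-n/2}\le M^{-\gamma|J|}\sigma^{-n(\gamma+\gamma^2)|J|/d}\le M^{-\gamma^3|J|}.$$
Since $E_0\bar\Lambda^{1+\gamma}$ is the average of $E_j\bar\Lambda^\gamma$ over $j$, part (a) follows from the subadditivity of $z^\gamma$.

The probability in (b) is at most $E(\sum_{|J|>\eta d}\Lambda_{j,J}/\bar\Lambda)$. This ratio lies in $[0,1]$, so it is at most its $\gamma$th power. Under the mixture, $P(\bar\Lambda<z)\le z$. The probability is therefore at most $z+z^{-\gamma}2^dM^{-\gamma^3\eta d}$. Take $z=M^{-\gamma^3\eta d/2}$. $\square$

The following lemma converts a failure to learn into a failure to detect. Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

**Lemma 4.** *Let $\sigma\in(0,1]$, and let $\nu$ be a distribution on vectors of squared norm $1-\sigma^2$ such that $\nu\otimes\nu(|w'\tilde w|>\eta)\le p^{-8}$. For standard Gaussian $x$, put $q(z)=\int\phi_\sigma(z-w'x)\,d\nu(w)$. Then for $\epsilon,t\in(0,1]$ and real $\mu$,*
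$$EH^2\{q,(1-\epsilon)q+\epsilon q(\cdot-\mu)\}\le\epsilon^2+Cp^{-3}+Cp^{C\eta}\epsilon^{1+t}e^{t(1+t)\mu^2/2},$$
*where $C$ depends only on $\sigma$.*

*Proof.* Put $\tilde q=q+p^{-4}$, fix $z$, and let $F(x)=\log\tilde q(z)$. Then $\nabla F=\int f(w)w\,d\nu$, where
$$f(w)=\frac{(z-w'x)\phi_\sigma(z-w'x)}{\sigma^2\tilde q(z)} .$$
We have $|f|\le Cp^4$. Splitting at $|z-w'x|=4\sqrt{\log p}$ gives $\int|f|\,d\nu\le C\sqrt{\log p}$. Writing $|\nabla F|^2$ as a double integral, we obtain $|\nabla F|^2\le v:=C(\eta\log p+1)$ for every $x$.

Since $Eq(z)=\phi(z)$, Lemma 1(b) with $\lambda=1$ and Jensen's inequality place $EF$ within $v/2$ of $\log\{\phi(z)+p^{-4}\}$. A second application gives
$$E\tilde q(z)^\lambda\le Cp^{C\eta}\{\phi(z)+p^{-4}\}^\lambda,\qquad|\lambda|\le4.\tag{7}$$

Let $u(z)=\epsilon q(z-\mu)$. The inequality $H^2(f,g)\le\int(f-g)^2/(f+g)$ bounds the squared distance by $\epsilon^2+\int u^2/(q+u)$. Where $|z-\mu|>\sqrt{8\log p}$, bound the integrand by $u$. This region contributes at most $2p^{-4}$ in expectation.

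Elsewhere use $u^2/(q+u)\le p^{-4}+u^{1+t}\tilde q^{-t}$, which follows by considering $u\le p^{-4}$ and $u>p^{-4}$ separately. In this region $p^{-4}\le C\phi(z-\mu)$. By Cauchy–Schwarz and (7),
$$E\,u(z)^{1+t}\tilde q(z)^{-t}\le Cp^{C\eta}\epsilon^{1+t}\phi(z-\mu)^{1+t}\phi(z)^{-t}.$$
Integration completes the proof. $\square$

**Lemma 5.** *Under the null hypothesis, let $m$ independent experiments have law $Q_0$. Under the alternative, let a uniformly chosen one have law $Q_1$ instead. Put $\Lambda=dQ_1/dQ_0$. Every test of level $\alpha$ has power at most*
$$1-(1-\alpha)Q_1(\Lambda\le m^{1-\eta})+m^{-\eta/2}.$$

*Proof.* The likelihood ratio is at least $m^{-1}\sum_i\Lambda_i1\{\Lambda_i\le m^{1-\eta}\}$. Under the null, this variable has mean $Q_1(\Lambda\le m^{1-\eta})$ and variance at most $m^{-\eta}$. Integrate it over the acceptance region. $\square$

### 6.2 Proof of Theorem 1

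Under $H_0$ and given the residual vectors, each $t_i^l$ has Student's distribution with $b$ degrees of freedom. Hence $P(P_i\le u)\le u$. The rule based on $\min_iP_i$ rejects with probability at most $\alpha/3$. By Markov's inequality, each count rule in (4) rejects with probability at most $1/B$.

The vectors $Z^{(2)},U_1,\dots,U_B$ are independent, identically distributed and independent of $\hat S_j$. Each sum-of-squares rule therefore rejects with probability at most $1/(B+1)$. The total is at most $\alpha/3+2L/B\le\alpha$. $\square$

### 6.3 Proof of Proposition 1

Consider at most $p^3$ pairs $(i,S)$, each chosen independently of the block on which it is evaluated, with $|S|\le2^L(T\bar s+1)$. By Lemma 1(a) and (5), with probability $1-O(1/p)$ all the sample covariance matrices on $S\cup\{i\}$ are within factors $1\pm o(1)$ of their population versions, as quadratic forms. On this event the least squares and population residual vectors $\hat a,a$ satisfy
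$$\mathrm{RSS}_i(S)=\{1+o(1)\}bV_i(S),\qquad(\hat a-a)'\Sigma(\hat a-a)=\hat a'\Sigma\hat a-V_i(S)=o(1).\tag{8}$$

Fix $i$. Put $G_t=\sum_S\pi_t(S)$, so that $G_0=1$, and $D_t(S)=\log\{V_i(A_{t-1})/V_i(A_{t-1}\cup S)\}$. Average first over the draw of $S_t$ and then over block $t$. Lemma 2 gives
$$E\big[G_te^{-b\psi(D_t(S_t))}\mid\text{past}\big]=\sum_Se^{-b\psi(D_t(S))}E[\pi_t(S)\mid\text{past}]\le(eb/\bar s)^{\bar s}G_{t-1}.$$
Iterating and applying Markov's inequality, with probability at least $1-p^{-2}$,
$$\log G_T\le2\log p+T\bar s\log(eb/\bar s)+b\sum_t\psi(D_t(S_t)).$$
The terms $D_t(S_t)$ telescope and sum to at most $2\log C_0$. By Cauchy–Schwarz the last term is $O(b\sqrt T)$. Thus (5) yields $\log G_T\le o(N)$.

Let $S^*$ attain the minimum in (3). Comparison with the empty set gives $|S^*|\le N\log C_0/\log(p/N)$, which is at most $\bar s$ for large $N$. Since $\bar s=o(N)$ and $\binom{p-1}{k}\le(ep/k)^k$,
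$$-\log\pi_0(S^*)\le|S^*|\log(p/N)+o(N).$$
Apply (8) to the sets $A_{t-1}$ and $A_{t-1}\cup S^*$. In every round, the ratio of residual sums of squares for $S^*$ is at least $\{1-o(1)\}V_i(A_T)/V_i(S^*)$. Because $hT\sim N/2$ and the variances are bounded above and below,
$$o(N)\ge\log\pi_T(S^*)\ge-|S^*|\log(p/N)+\frac N2\log\frac{V_i(A_T)}{V_i(S^*)}-o(N).$$
Rearranging and taking a union bound over $i$ proves the result. $\square$

### 6.4 Proof of Theorem 2

All statements below hold with probability tending to one, uniformly. Put $\lambda_p=\sqrt{2\log p}$.

*Correlations.* We claim that there is a deterministic $\zeta\to0$, with $\zeta\ge1/L$, such that every $i$ has a level $l=l(i)\in\{0,\dots,L-1\}$ at which, for all $j$,
$$|\hat a_j^l|\le C,\qquad(\hat a_i^l)'\Sigma\hat a_i^l\le(1+\zeta)v_i,\qquad|(\hat a_i^l)'\Sigma\hat a_j^l|\le C|\hat a_j^l(i)|+\zeta.\tag{9}$$
The first two bounds follow from (C1), (8) and Proposition 1.

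For the third, note that $V_i(A_i^l)$ is nonincreasing in $l$. Choose $l$ with $V_i(A_i^l)-V_i(A_i^{l+1})\le C_0/L$. By (8), none of the candidates for $A_i^{l+1}$ lowers the conditional variance by more than $o(1)$.

Let $a_i,a_j$ be the population residual vectors at level $l$. The vector $f=a_j-a_j(i)a_i$ is bounded and is supported on the $j$th candidate set. If $f\ne0$, adding the best multiple of $f$ to $a_i$ lowers the variance by $(a_i'\Sigma f)^2/f'\Sigma f$. Hence $a_i'\Sigma f=o(1)$, which with (8) proves (9).

*Large coordinates.* Each denominator in Step 3 is $1+o(1)$ times the corresponding true standard deviation. Since $\log p=o(b)$, Gaussian and chi-squared tail bounds show that, for fixed $x>0$,
$$|t_i^l|\ge\{x-o(1)\}\lambda_p\quad\Longrightarrow\quad P_i\le p^{-x^2+o(1)}.\tag{10}$$
If some $|\theta_i|>2\sqrt{C_0}\lambda_p$, the untransformed statistic $t_i^{-1}$ leads to rejection. We may therefore work on the event $\max_i|\theta_i|\le C\lambda_p$.

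*Part (ii).* Write $\hat a_i=\hat a_i^{l(i)}$. Its $\ell_1$ norm is at most $C\sqrt p$. For a random support $K$ of size $k$, conditionally on the residual vectors,
$$E\sum_{i\in K}\sum_{j\in K\setminus\{i\}}|\hat a_i(j)|\le Ck^2/\sqrt p.\tag{11}$$
When $k=o(p^{1/4})$, it follows that $\hat a_i'\theta=\theta_i+o(\lambda_p)$ for all $i\in K$. For a single nonzero coordinate this holds exactly. By (9) and (10), $\min_iP_i\le p^{-r+o(1)}$, and the test rejects.

*Part (i): selecting coordinates.* Let $K$ be the set of indices with $\theta_i^2\ge2rv_i\log p$. At least $|K|/L$ of them share the same level $l(i)$. Join two of these by an edge if $|\hat a_i(j)|>\zeta$ or $|\hat a_j(i)|>\zeta$. By (9), the average degree is at most $C/\zeta^2$. Turán's theorem gives an independent set $K'$ of size at least $|K|p^{-o(1)}$. For $i\in K'$, the variables $\hat a_i'Z^{(1)}$ have conditional correlations at most $C\zeta$ in absolute value.

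We next find $K''\subset K'$ with $|K''|\ge p^{1-\beta-o(1)}$ and
$$|\hat a_i'\theta|\ge|\theta_i|-o(\lambda_p),\qquad i\in K''.\tag{12}$$
For random support, (11) shows that the inner sum exceeds $\zeta$ for at most $|K|p^{1/2-\beta+o(1)}=o(|K'|)$ indices. Remove them.

For random signs, divide $K'$ into groups of size $G=\lfloor\zeta^{-1/2}\rfloor$. The other members of a group contribute at most $CG\zeta\lambda_p=o(\lambda_p)$ to $\hat a_i'\theta$. Thus (12) holds whenever $\theta_i$ has the same sign as the contribution from outside the group. Given the outside signs, this happens for some member with probability at least $1-2^{-G}$. By Markov's inequality, at least half of the groups have such a member.

*Part (i): rejection.* There are $q\in(0,1]$ and $\gamma>0$ such that
$$q<(\sqrt r+\sqrt\gamma)^2,\qquad1-\beta-\gamma>(1-q)/2.\tag{13}$$
Indeed, at $r=\rho(\beta)$ both relations are equalities for $(q,\gamma)=(4\beta-2,\beta-1/2)$ when $\beta\le3/4$, and for $(q,\gamma)=(1,1-\beta)$ otherwise. For $r>\rho(\beta)$, decrease $\gamma$ slightly.

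Divide $K''$ into groups of size $\lceil p^\gamma\rceil$. Standardize the noise in $\hat a_i'Z^{(1)}$ and multiply it by the sign of $\hat a_i'\theta$. By Slepian's comparison with equicorrelated variables, the maximum in each group is at least $\{\sqrt\gamma-o(1)\}\lambda_p$ with probability $1-o(1)$. This occurs in at least half of the groups. By (9), (10), (12) and (13), the set $\hat S=\hat S_{\lfloor qL\rfloor}$ contains at least $p^{1-\beta-\gamma-o(1)}$ members of $K$.

If the count rule in (4) does not reject, then $|\hat S|\le p^{1-q+o(1)}$. Condition on $\hat S$ and $\theta$. The mean of $\sum_{i\in\hat S}Z^{(2)}(i)^2$ exceeds that of each calibration sum by
$$D=L^{-1}\sum_{i\in\hat S}\theta_i^2\ge p^{1-\beta-\gamma-o(1)}.$$
All these sums have variance at most $C(|\hat S|+D)$. By (13), $B(|\hat S|+D)/D^2\to0$. Chebyshev's inequality shows that the second rule in (4) rejects. $\square$

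### 6.5 Proof of Theorem 3

An $(s,g)$-dependent coordinate has $v_i/\sigma_{ii}\le\min(1,e^\kappa/g)+o(1)$. Part (i) therefore follows from Theorem 2.

For part (ii), set the population grand mean to zero. The data are then equivalent to $Z$ and $N+1$ centered vectors.

*Construction.* If $\kappa>0$, choose $\tau^2\in(1/g,\min(1,e^\kappa/g))$ with $r'=r/\tau^2<\rho(\beta)$. Put $\sigma^2=1/(g\tau^2)$ and $M=\lceil p/N\rceil$. Choose $\gamma\in(0,1)$ with $\log(1/\sigma^2)<(1-\gamma)\kappa$, and set
$$d=\left\lceil\frac{(N+2)\log(1/\sigma)}{(1-\gamma)\log M}\right\rceil.$$
For large $N$ we have $d+1\le s$, $dM=o(p)$ and $d\log M\ge cN$. Lemma 3 applies for $n\le N+2$. If $\kappa=0$, take $\tau^2=1/g$, $r'=r/\tau^2$, $\sigma=1$ and $d=0$. In that case nothing is hidden and Lemma 3 is not needed.

Divide the coordinates into $m$ *hubs*, one *partner* for each hub, and $p-2m$ *leaves*. The partners and the leaf vector $x$ are independent standard Gaussian. The noise at hub $i$ is
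$$\sqrt{1-\tau^2}\,(\text{partner of }i)+\tau y_i,\qquad y_i=w_i'x+\sigma\xi_i,\tag{14}$$
where $w_i$ has $d$ nonzero entries and squared norm $1-\sigma^2$. The hub has variance one and conditional variance $\tau^2\sigma^2=1/g$. Its row of $\Omega$ has at most $d+1$ off-diagonal nonzero entries, so it is $(s,g)$-dependent. A signal at hub $i$ shifts $y_i$ in the vector $Z$ by $\pm\mu$, where $\mu^2=2r'\log p$.

*The case $\beta<1$.* Take $m=\lfloor p^{1-\eta}\rfloor$ for a small constant $\eta>0$. Independently for each hub, choose uniformly $d$ disjoint lists of $M$ leaves and a sign for each list. Reveal these to the statistician. Then draw $w_i$ as in the hidden regression, with the given signs.

We have $\|\sum_iEw_iw_i'\|\le2p^{-\eta}$. By Lemma 1(c), $\|\sum_iw_iw_i'\|\le2/\eta$ with probability tending to one. On this event the triangular linear map defined by (14) and its inverse are bounded, so (C1) holds for a suitable $C_0$.

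Use this prior on $\Sigma$ under both hypotheses. Under the alternative, give each hub a signal independently with probability $\epsilon=2p^{1-\beta}/m$, with a symmetric sign. Both priors belong to the required classes with probability tending to one. It suffices to show that the total variation distance between the two mixtures tends to zero.

Condition on the lists and their signs, the $N+1$ centered vectors, and the non-hub coordinates of $Z$. These have the same law under both hypotheses. Given them, the values $y_i$ in $Z$ are independent. Their null densities $q_i$ have the form in Lemma 4, with $\nu$ the posterior of $w_i$ given the centered vectors. The leaf part of $Z$ is standard Gaussian and independent of this posterior. The alternative densities are
$$(1-\epsilon)q_i+\tfrac\epsilon2q_i(\cdot-\mu)+\tfrac\epsilon2q_i(\cdot+\mu).$$

By Lemma 3(b) and Markov's inequality, the hypothesis of Lemma 4 fails with probability at most $p^8e^{-cN}=o(1/p)$. The squared Hellinger distance is convex and is subadditive over products. Its expectation for the full conditional laws is therefore at most
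$$m\epsilon^2+o(1)+Cp^{\,1-\beta(1+t)+t(1+t)r'+C\eta},$$
where $C$ does not depend on $\eta$.

Take $t=1$ if $\beta\le3/4$, and $t=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ otherwise. In both cases the exponent equals $t(1+t)\{r'-\rho(\beta)\}+C\eta$. For small $\eta$ it is negative and $m\epsilon^2\to0$. This proves the claim.

*The case $\beta=1$.* Take $m=\lfloor p/4\rfloor$ and fix $d$ lists of leaves. Under the null, let all $y_i$ in (14) be independent standard normal. Under the alternative, choose one hub uniformly and give it both the hidden regression and the signal. Every precision matrix involved is block diagonal with blocks of size at most $d+2$. It is thus $s$-sparse, and (C1) holds.

Since $\log N=o(\log p)$, Lemma 3(a) with $n=N+2$ gives $E_0\bar\Lambda^{1+\gamma}\to1$. As $E_0\bar\Lambda=1$, strict convexity implies $E_0|\bar\Lambda-1|\to0$. We may therefore remove the hidden regression from the alternative at a cost $o(1)$ in total variation.

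What remains is a shift by $\pm\mu$ in one of $m$ independent standard normal variables. The log likelihood ratio of the shifted variable is $\{r'+o_P(1)\}\log p$ under the alternative, and $r'<1$. Lemma 5 finishes the proof. $\square$

For known $\Sigma$, the vectors $\Omega e_i/\omega_{ii}$ satisfy (9) with $v_i=1/\omega_{ii}$. The construction for $\kappa=0$ uses a single covariance matrix. Together these give the oracle boundary $\rho(\beta)/g$.

### 6.6 Proof of Theorem 4(i)

Let $\hat\Sigma_k$ be the sample covariance of half of the contrasts from population $k$. Let $\hat\Omega_k$ minimize $|\hat\Sigma_kA-I|_\infty$ over $s$-sparse symmetric matrices $A$. This is a variant of the estimator of Cai, Liu and Luo (2011). By Bernstein's inequality,
$$|\hat\Sigma_k(\hat\Omega_k-\Omega_k)|_\infty\le2|\hat\Sigma_k\Omega_k-I|_\infty\le C\sqrt{\log p/N}$$
with probability tending to one.

Each column $u$ of $\hat\Omega_k-\Omega_k$ has at most $2s+1$ nonzero entries. Lemma 1(a) and a union bound over supports give
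$$c|u|^2\le u'\hat\Sigma_ku\le C|u|_1\sqrt{\log p/N}.$$
Hence $|u|_1\le Cs\sqrt{\log p/N}=o(1)$. By symmetry, $\|\hat\Omega_k-\Omega_k\|=o(1)$.

It follows that $2(\hat\Omega_1^{-1}+\hat\Omega_2^{-1})^{-1}$ is consistent for $\bar\Omega$ in spectral norm. Let $\hat a_i$ be its $i$th column divided by the diagonal entry, or $e_i$ if this is undefined. The population versions satisfy $a_i'\bar\Sigma a_j=a_j(i)/\bar\omega_{ii}$. Thus (9) holds with $\bar\Sigma$ and $v_i=1/\bar\omega_{ii}$.

Following Scheffé (1943), add the unused contrasts of the two samples in pairs and divide by $\sqrt2$. The results are independent $N_p(0,\bar\Sigma)$ vectors. Use them in Steps 3 and 4, with $\hat a_i^l=\hat a_i$ for $l\ge0$. The proof of Theorem 1 and the proof of Theorem 2 after (9) apply unchanged. $\square$

### 6.7 Proof of Theorem 4(ii)

Write $n=n_1=n_2$, and set
$$d=\lfloor c_*\sqrt{N/\log N}\rfloor-1,\qquad M=d\lfloor\sqrt d\rfloor,\qquad m=dM.$$
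Choose a constant $\varepsilon\in(0,1/4]$ such that $\delta:=n\varepsilon^2/d^2\le(\log d)/8$ for large $N$. We construct a component with at most $N^2$ coordinates and use $\lfloor p/N^2\rfloor$ independent copies of it. All remaining coordinates are independent standard normal.

*Step 1: the component.* It consists of a tree and a pool. The tree has root $0$ and three further levels, with branching numbers $d$, $d$ and $\lfloor\sqrt d\rfloor$. Identify its set $J$ of $m$ leaves with $[d]\times[M]$. The pool $P$ is divided into $m$ *slots* of $d$ coordinates each. Slots are indexed by $(k,j)\in[d]\times[M]$, and those with the same $k$ form a *bundle*.

The matrix $\Omega_2$ is fixed and has no entries between the tree and the pool. On the pool it is $RI$, for a large constant $R$. On the tree it has unit diagonal, with entry $-1/(4\sqrt D)$ between a vertex having $D$ children and each child.

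The matrix $\Omega_1$ is the identity except for a $J\times P$ block $-F$ and its transpose. To define $F$, select one coordinate in each slot and choose permutations $\pi_{kl}$ of $[M]$ for $k,l\in[d]$. Join the selected coordinate of slot $(k,j)$ to the leaves $(l,\pi_{kl}(j))$, $l\in[d]$, with entries $\varepsilon/d$. Every nonzero row and column of $F$ has $d$ nonzero entries and sums to $\varepsilon$. Thus $\|F\|\le\varepsilon$, both precision matrices are $s$-sparse, and (C1) holds.

Give $F$ the prior proportional to $\det(I-F'F)^{-n/2}$. The determinant does not depend on the selections, so these remain independent and uniform. If $\mathbf X$ has $n$ independent $N(0,\Omega_1^{-1})$ rows given $F$, its marginal density is
$$f(\mathbf X)=\mathcal N^{-1}\phi(\mathbf X)\operatorname{av}_F\exp\{\operatorname{tr}(\mathbf X_JF\mathbf X_P')\},\qquad\mathcal N=\operatorname{av}_F\det(I-F'F)^{-n/2}.\tag{15}$$
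Here $\operatorname{av}$ is the uniform average and $\phi$ is the standard Gaussian density. The prior cancels the determinant in the likelihood. Consequently *the bundles are independent under the posterior*.

*Step 2: the selections cannot be learned.* Fix the selections. Let $f_*$ be the corresponding conditional density, obtained by averaging in (15) over permutations only. Write $\|A\|_4^4=\|A'A\|_F^2$. For $\|A\|\le1/2$,
$$\|A\|_F^2\le-\log\det(I-A'A)\le\|A\|_F^2+\|A\|_4^4 .$$
Since $\|F\|_F$ is the same for all $F$, Gaussian integration and Cauchy–Schwarz give
$$\int\frac{f_*^2}{\phi}=\frac{\operatorname{av}\det\{I-(F+\tilde F)'(F+\tilde F)\}^{-n/2}}{\mathcal N^2}\le\big(\operatorname{av}e^{2n\operatorname{tr}F'\tilde F}\big)^{1/2}\operatorname{av}e^{8n\|F\|_4^4}.\tag{16}$$
We used $\|F+\tilde F\|_4^4\le8\|F\|_4^4+8\|\tilde F\|_4^4$.

The quantity $n\operatorname{tr}F'\tilde F$ is $\delta$ times the total number of fixed points of $d^2$ independent uniform permutations. By (6), the first factor in (16) is at most $\exp(d^2e^{4\delta}/4)$.

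For the second factor, define
$$Q=\sum_{k'<k}\sum_{l'<l}\#\{j:\pi_{k'l}^{-1}\pi_{kl}(j)=\pi_{k'l'}^{-1}\pi_{kl'}(j)\}.$$
On the selected coordinates, each bundle-by-bundle block of $F'F$ is $(\varepsilon/d)^2$ times a sum of $d$ permutation matrices. Expanding the squares gives $\|F\|_4^4\le(\varepsilon/d)^4(2md^2+4Q)$. Therefore
$$8n\|F\|_4^4\le\delta m+2\delta Q/d^2.$$
Reveal the permutations in lexicographic order. The terms of $Q/d^2$ completed by $\pi_{kl}$ have the form $\sum_jc_{j,\pi_{kl}(j)}$, where the matrix $c$ is already determined and has row sums at most one. Applying (6) successively gives $\operatorname{av}e^{2\delta Q/d^2}\le\exp(d^2e^{4\delta}/2)$.

Since $e^{4\delta}\le\sqrt d$, for large $N$ we obtain
$$\mathrm{KL}(f_*\|\phi)\le\log\int f_*^2/\phi\le\delta m+d^2e^{4\delta}\le\tfrac14m\log d .$$
This bounds the mutual information between $\mathbf X$ and the selections. The selections are independent, so it also bounds the sum of their individual mutual informations with $\mathbf X$.

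From now on let $F$ be the true matrix and $\tilde F$ an independent draw from the posterior. Fano's inequality, applied to each slot, shows that their selections agree on an expected fraction at most $1/4+\log2/\log d\le1/3$ of the slots.

Let $u$ be the positive unit vector that is constant on $J$. Let $w_k$ and $\tilde w_k$ be the parts of $F'u$ and $\tilde F'u$ on bundle $k$. Each has $M$ nonzero entries, all equal to $\varepsilon/\sqrt m$. For uniformly chosen $k$, Markov's inequality gives
$$P\{|w_k-\tilde w_k|^2\ge2\varepsilon^2/(3d)\}\ge1/2 .$$

Since $M\log N=o(n)$, Lemma 1(a) and a union bound give $|\mathbf Xv|^2\ge n|v|^2/2$ for all $v$ with at most $2M$ nonzero entries, with probability tending to one. The law of $(\mathbf X,F,\tilde F)$ is invariant under left rotations of $\mathbf X$. By the Paley–Zygmund inequality, the squared first coordinate of a uniform unit vector in $\mathbb R^n$ is at least $1/(2n)$ with probability at least $1/12$. Writing $x$ for the first row of $\mathbf X$, we conclude that for large $N$
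$$\frac1d\sum_kP\big[\{(w_k-\tilde w_k)'x\}^2\ge\varepsilon^2/(6d)\big]\ge\frac1{25}.\tag{17}$$

*Step 3: the information available to the oracle.* We use the identity
$$e_0'(\Sigma_1+\Sigma_2)^{-1}e_0=\min_a\{a'\Omega_1a+(e_0-a)'\Omega_2(e_0-a)\}.\tag{18}$$
Let $I_0$ be the minimum restricted to vectors supported on the tree. It is attained at $a=e_0-(I+\Omega_2)^{-1}e_0$, which does not depend on $F$.

The four normalized level indicators span an invariant subspace of $\Omega_2$. On it $\Omega_2$ acts as $I-A/4$, where $A$ is the adjacency matrix of a path with four vertices. Thus $I_0>0$ is an absolute constant. Also, the restriction of $a$ to $J$ is $a_3u$ for an absolute constant $a_3$. The Neumann series of $(2I-A/4)^{-1}$ shows that $a_3\ne0$.

For any vector $z$ with tree and pool parts $z_T,z_P$,
$$z'\Omega_1z+R|z_P|^2\ge|z_T|^2-2\varepsilon|z_T||z_P|+R|z_P|^2\ge(1-1/R)|z_T|^2.$$
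The unrestricted minimum in (18) is therefore at least $(1-1/R)I_0$. For a signal $\theta=\vartheta e_0/\sqrt2$ at the root, this means
$$\theta_0^2\bar\omega_{00}\ge(1-1/R)\vartheta^2I_0.\tag{19}$$

*Step 4: the information available to the statistician.* Give $\mu_2$ a centered Gaussian prior whose variance tends to infinity for fixed $N$ and $p$. In total variation, $\bar Y$ then becomes independent of the mean difference and the contrasts, with the same law under both hypotheses. The contrasts of the second sample are ancillary, because $\Sigma_2$ is fixed.

What remains in a component is rows $2,\dots,n$ of $\mathbf X$ and the vector $x+\tilde x+\vartheta e_0$. Here $\tilde x\sim N(0,\Sigma_2)$ is independent of $\mathbf X$, and $\vartheta=0$ when there is no signal. We make the experiment more informative by revealing the two summands
$$x+\vartheta a\qquad\text{and}\qquad\tilde x+\vartheta(e_0-a).$$
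Call the resulting law $Q_\vartheta$. Put $\lambda=\vartheta a_3$, and let $\langle\cdot\rangle$ denote posterior expectation given $\mathbf X$. From (15) and posterior independence of the bundles,
$$\mathrm{KL}(Q_\vartheta\|Q_0)=\frac{\vartheta^2I_0}2-\sum_{k=1}^dE\log\langle e^{\lambda w_k'x}\rangle .$$
Changing the sign of the first row preserves both the law of $\mathbf X$ and the posterior. Averaging over this sign and using Jensen's inequality,
$$E\log\langle e^{\lambda w_k'x}\rangle=\tfrac12E\log\big\langle\cosh\{\lambda(w_k-\tilde w_k)'x\}\big\rangle\ge\tfrac12E\log\cosh\{\lambda(w_k-\tilde w_k)'x\}.$$
If $\vartheta^2=O(\log p)$, then $\lambda^2/d\to0$. By (17), the sum over $k$ is at least $c\varepsilon^2\lambda^2$. Hence
$$\mathrm{KL}(Q_\vartheta\|Q_0)\le(1-4\eta)\vartheta^2I_0/2$$
for a constant $\eta\in(0,1/4)$ that does not depend on $R$.

*Step 5: conclusion.* Take $\vartheta^2I_0=2(1+\eta)\log p$, and choose $R$ so large that $r=(1-1/R)(1+\eta)>1$. By (19), the signal belongs to the stated alternative. Place it at the root of a uniformly chosen component.

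Put $\Lambda=dQ_\vartheta/dQ_0$. The negative part of $\log\Lambda$ has $Q_\vartheta$-expectation at most one, so
$$E_{Q_\vartheta}(\log\Lambda)_+\le(1-3\eta)\log p+1.$$
For $C_1$ large enough, the number $m_*=\lfloor p/N^2\rfloor$ of components satisfies $m_*^{1-\eta}\ge p^{1-2\eta}$. Markov's inequality then gives
$$Q_\vartheta(\Lambda\le m_*^{1-\eta})\ge1-\frac{1-3\eta}{1-2\eta}-o(1)\ge\eta-o(1).$$
By Lemma 5, the average power of any test of level $\alpha$ is at most $1-\eta(1-\alpha)+o(1)$. The minimum power is no larger. $\square$
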